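# Which Tasks Can Non-Markov Reward Express to a Markov Agent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward bundles give reward a state of its own, so that it can express tasks that Markov reward cannot. The standard example is XOR: take different actions in two given states. We ask in which environments some reward bundle expresses this task to an agent that sees only the environment-state. Our main result is that the question is EXP-complete, even for a tabular environment with two actions in which every policy reaches both states with constant probability. It therefore has no polynomial-time algorithm, unconditionally. If the acceptable policies must remain optimal for an agent that sees the reward-state, the question is only coNP-complete. We also give $N$-state environments in which XOR is expressible, but only with a value gap of $2^{-2^{\Theta(N)}}$. Finally, we show that deciding whether an environment allows every set of acceptable behaviors to be expressed is PSPACE-complete.

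**Keywords:** Reward, Expressivity, Reward Bundle, Split-POMDP, Computational Complexity.

# 1 Introduction

A designer, Alice, regards some policies as acceptable and wants to convey this to an agent, Bob, through reward. Abel et al. [2] showed that Markov reward is not always enough. In particular, it can fail on the XOR task, in which Bob must act differently in two given states. In later work, Abel et al. [1] let reward keep its own state, as reward machines do [13]. Their *reward bundle* tracks which acceptable policies agree with the history so far, and pays Bob as long as one remains.

This method needs every unacceptable policy to give itself away on a single trajectory. In a stochastic environment that need not happen, even when every state is reached with positive probability. Yet a Markov agent, who sees only the environment-state, must act in the same way on all trajectories. Alice may therefore be able to combine evidence from different trajectories through the expectation. We ask: *given the environment, when can she do so, and how hard is it to tell?*

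**Results Overview.** We first show that the construction of [1] succeeds exactly when the task can be expressed with the reward-state visible. For XOR, this condition is coNP-complete (Proposition 1). With the reward-state hidden, expressibility of XOR becomes EXP-complete (Theorem 1). The proof embeds an exponentially large system of linear inequalities in a small environment. The same embedding shows that the best value gap can be doubly exponentially small (Theorem 1's construction gives Theorem 2). Lastly, recognizing the environments in which every task is expressible is PSPACE-complete (Theorem 3). All three theorems apply to arbitrary bounded history-dependent reward, apart from the counts of reward states.

The closest earlier results concern Markov reward. For explicitly listed tasks, Abel et al. [2] decide expressibility in polynomial time, and they show that restricting reward to finitely many outputs makes the problem NP-hard. Miura [8] characterizes expressibility by convex separation. Subramani et al. [12] compare reward machines with other formalisms across all environments, and Bowling et al. [4] give axioms under which preferences have a reward representation. Neither treats our decision problem. Two related problems about deterministic Markov policies lie in the polynomial hierarchy: testing the unichain condition [14] and trace refinement [6]. EXP-completeness is familiar for succinctly described MDPs [7], but our environments are written out in full.

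## 1.1 Preliminaries: Bundles, Tasks, and the Value Space

We use the objects of [1].

**Definition 1.** A *controlled Markov process* (CMP) $E=(\mathcal S,\mathcal A,p,\gamma,s_0)$ has $N$ states, finitely many actions, a transition function, a discount $\gamma\in(0,1)$ and a start-state. It is *plain* if $\mathcal A=\{0,1\}$, $\gamma=1/2$, and each $p(\cdot\mid s,a)$ is uniform on its support. We say that $(s,a)$ *leads to* the states in that support.

**Definition 2.** A *reward bundle* consists of a finite set $\mathcal S_r$ with a start element, an update $f:\mathcal S_r\times\mathcal S\times\mathcal A\to\mathcal S_r$, and a reward $r:\mathcal S_r\times\mathcal S\times\mathcal A\to\mathbb R$. Its product with $E$ is the *Split-MDP*. Hiding $\mathcal S_r$ from the agent gives the *Split-POMDP*.

Unless stated otherwise, a policy is an element of $\Pi=\mathcal A^{\mathcal S}$. We write $V(\pi)$ for its start-state value, and $[P]$ for the indicator of a statement $P$.

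**Definition 3.** A *set of acceptable policies* (SOAP) is a non-empty $\Pi_G\subseteq\Pi$. The *gap* of a bundle is $\min_{\pi\in\Pi_G}V(\pi)-\max_{\pi\notin\Pi_G}V(\pi)$. The bundle

- *range-realizes* $\Pi_G$ if the gap is positive;
- *equal-realizes* $\Pi_G$ if, in addition, $V$ is constant on $\Pi_G$;
- *openly realizes* $\Pi_G$ if, in addition, this constant is the optimal value of the Split-MDP, where the agent may use the reward-state.

For two actions and states $u\ne v$, the task $\mathrm{XOR}(u,v)$ is $\{\pi:\pi(u)\neq\pi(v)\}$.

A *history* is a sequence $h=(s_0,a_0,\dots,s_T,a_T)$ with $p(h)=\prod_{k<T}p(s_{k+1}\mid s_k,a_k)>0$. Let $\chi_h(\pi)=\prod_{k\le T}[\pi(s_k)=a_k]$, and say that $\pi$ *generates* $h$ if $\chi_h(\pi)=1$. The *value space* of $E$ is
$$\mathcal V=\operatorname{span}\{\chi_h: h\text{ a history}\}\subseteq\mathbb R^{\Pi}.$$
It contains the constants and depends only on the support of $p$.

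**Lemma 1.** *The value functions of reward bundles are exactly the elements of $\mathcal V$. The same is true of arbitrary bounded history-dependent rewards.*

**Proof of Lemma 1.** A bounded reward $r(h)$ gives $V=\sum_h\gamma^{T}p(h)r(h)\chi_h$. This lies in $\mathcal V$ because a finite-dimensional subspace is closed.

Conversely, take a finite sum $\sum_h\alpha_h\chi_h$. Let the reward states be the prefixes of these histories, including the empty one, together with an absorbing state for everything else. Pay $\alpha_h/(\gamma^Tp(h))$ when $h$ is completed, and zero otherwise. $\square$

# 2 Results

Like [1], we exclude tasks that fail only because they concern a state that is never visited.

**Assumption 1.** Under every policy, each of $u$ and $v$ is visited with positive probability.

Two small examples show what remains to be decided. In both, either action at $s_0$ leads to $u$ and $v$.

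First, let $u$ and $v$ be absorbing. No history contains both, so for fixed $\pi(s_0)$ every value function has the form $F(\pi(u))+g(\pi(v))$. The two acceptable values then have the same sum as the two unacceptable ones, and no bundle range-realizes XOR. Thus Proposition 1 of [1], which asserts that every SOAP is realizable, needs its non-zero-probability assumption to mean more than reachability of states.

Second, let action 0 stay put, and let action 1 move from $u$ to $v$ or from $v$ to $u$. Paying 1 at time 2 when $(a_1,a_2)=(1,0)$ equal-realizes XOR. Yet a policy with $\pi(u)=\pi(v)=0$ never generates a history that shows it to be unacceptable. By the next result, this is possible only because the reward-state is hidden.

**Proposition 1.** *A SOAP is openly realizable if and only if every unacceptable policy generates a history that no acceptable policy generates. In that case the bundle of [1] realizes it. For $\mathrm{XOR}(u,v)$, deciding this condition is coNP-complete, even under Assumption 1.*

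**Proof of Proposition 1.** The bundle of [1] pays its maximal reward while some acceptable policy agrees with the history. It pays less at the first step at which none does. This proves sufficiency.

For necessity, recall that a policy attains the optimal start-state value exactly when all actions that it takes with positive probability are optimal actions of the Split-MDP. The reward-state is a function of the history. So if each history of $\pi$ is shared with an optimal policy, then $\pi$ is optimal too.

For XOR, the condition says that every policy with $\pi(u)=\pi(v)$ generates a history containing both $u$ and $v$. This is in coNP. For hardness we use a reduction in the spirit of Tsitsiklis [14]. Given a 3-CNF formula, build the following plain CMP.

- Both actions at $s_0$ lead to $u$ and $v$.
- Both actions at $u$ lead to one state per variable. The action there assigns a truth value and leads back to $u$.
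- Both actions at $v$ lead to one two-state decision tree per clause. The tree selects a literal of the clause and leads back to $v$.
- Whenever an assignment action falsifies the literal of a selection action, both actions also lead to a new state. There, action 0 leads to $u$ and action 1 leads to $v$.

If the formula is unsatisfiable, then under every policy some new state is reachable from both $u$ and $v$. Whichever action it takes, some history contains both. If the formula is satisfiable, choose a satisfying assignment and true literals, and set $\pi(u)=\pi(v)$. No new state is reached from both sides. Sending each one back to the side that reaches it keeps $u$ and $v$ apart. $\square$

Our main result concerns the hidden case.

**Theorem 1.** *Given a plain CMP as a transition table and two states $u,v$, it is EXP-complete to decide whether some reward bundle realizes $\mathrm{XOR}(u,v)$. This holds for both the equal and the range criterion, and even if each of $u,v$ is visited at time 1 with probability $1/4$ under every policy. The problem stays in EXP for arbitrary CMPs and SOAPs given by Boolean circuits.*

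By the time hierarchy theorem, no polynomial-time algorithm exists. We prove Theorem 1 in the next two subsections.

## 2.1 Embedding Linear Inequalities in an Environment

Let $Q$ be a finite set, and call the elements of $C=Q\times\{0,1\}^n$ *configurations*. A *projection* is a map $\{0,1\}^n\to C$ of the form $w\mapsto(q,\varphi(w))$, where $q$ is fixed and each bit of $\varphi(w)$ is either a constant or a fixed bit of $w$.

**Definition 4.** A *template system* consists of a non-empty finite set $J$ and projections $\kappa_{j,\tau}$ for $j\in J$ and $\tau\in\{0,1\}^2$. The *slack* of $t:C\to\mathbb R$ is
$$\varepsilon_t(j,w)=t(\kappa_{j,01}(w))+t(\kappa_{j,10}(w))-t(\kappa_{j,00}(w))-t(\kappa_{j,11}(w)).$$
The system is *feasible* if some $t$ has $\varepsilon_t(j,w)>0$ for all $j$ and $w$.

**Proposition 2.** *From a template system one can construct, in polynomial time, a plain CMP with $n\cdot\mathrm{poly}(|Q|,|J|)$ states and two states $u,v$, each visited at time 1 with probability $1/4$, such that:*

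*(i) if the system is feasible, then $\mathrm{XOR}(u,v)$ is equal-realizable;*

*(ii) if a reward with $|r|\le1$ range-realizes $\mathrm{XOR}(u,v)$ with gap $\delta$, then some $t:C\to[-1,1]$ has all slacks at least $4\delta$.*

The idea is that a policy describes one object on a left side of the environment and another on a right side. If the descriptions disagree, some trajectory crosses between the sides, and reward can respond to the disagreement. If they agree, the policy can keep the sides apart. Its value then splits into a sum, which imposes the inequalities.

### Proof of Proposition 2.

A *menu* is a full binary tree whose internal nodes are states and whose leaves are *labels*. Each label has $n$ *bit states* of its own. An action at an internal node leads to the corresponding child or, if that child is a label, to all of its bit states. Both actions at a bit state lead to the root.

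A policy thus makes a *selection* from the menu, consisting of a label and the word of actions at that label's bit states. The *pairs* of a selection are its state-action pairs along the tree path and at those bit states.

The CMP has the following parts.

- *Left menu, with root $u$.* The labels below action 0 are the elements of $Q$, so these selections are configurations. The labels below action 1 are the pairs $(j,\sigma)\in J\times\{0,1\}^2$. We call the selections $(j,\sigma,w)$ *tests*.
- *Right menu, with root $v$.* The labels are the triples $(j,\sigma,\tau)\in J\times\{0,1\}^2\times\{0,1\}^2$. Such a label lies below action $\tau_1\oplus\tau_2$.
- *Probes $d_1,d_2$.* Both actions at a probe lead to $u$. Action 0 at $u$ also leads to both probes.
- *Start-state.* Both actions at $s_0$ lead to $u,v,d_1,d_2$.
- *Conflict states.* Below, we declare certain pairs $(s,a)$, with $s$ a left bit state or a probe, to *conflict* with pairs $(s',a')$ at right bit states. Each conflict gets a new state, to which both pairs additionally lead. Action 1 there leads to $v$. Action 0 leads to $u$ if $s$ is a bit state, and to $s$ if $s$ is a probe.

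Write $x$ for a policy's left selection, $y$ for its right selection, and $z=(\pi(d_1),\pi(d_2))$. For $y=(j,\sigma,\tau,w)$, put
$$x^0(y)=\kappa_{j,\tau}(w),\qquad x^1(y)=(j,\sigma,w),\qquad z(y)=\sigma\oplus\tau .$$
We choose the conflicts so that
$$x\text{ has no conflict with }y\iff x\in\{x^0(y),x^1(y)\},$$
$$(d_i,a)\text{ has no conflict with }y\iff a=z_i(y).$$

To do so, fix a right label and a left label or probe. The required condition is either always false, or a conjunction of statements "left bit $k$ equals right bit $l$" and "this left bit or probe equals $b$". For the first kind, let unequal actions at the two bit states conflict. For the second, let action $1-b$ conflict with both actions at the first right bit state. An always-false condition is obtained by imposing both $b=0$ and $b=1$. This uses $O(n)$ conflicts per pair of labels, which gives the size bound.

Call $(x,z,y)$ *compatible* if $x\in\{x^0(y),x^1(y)\}$ and $z=z(y)$. Each $y$ lies in two compatible triples, of which exactly one satisfies XOR. It is the one with $x^1(y)$ if $|\tau|=\tau_1+\tau_2$ is even, and the one with $x^0(y)$ if $|\tau|$ is odd.

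A function $\psi$ of $z$ is *additive* if $\psi(z)=\psi_1(z_1)+\psi_2(z_2)$. This is equivalent to $\sum_z(-1)^{|z|}\psi(z)=0$.

**Part (ii).** For a compatible triple, take a policy that makes these choices and has $\pi(s_0)=0$. Let it take action 0 at the conflict states to which the pairs of $x$ and $z$ lead, and action 1 at all other conflict states. By compatibility, it takes action 1 at every conflict state to which $y$ leads. Hence no trajectory changes sides, and the value is
$$F(x,z)+g(y).$$
Here $F$ is the contribution of the rewards from time 1 onward on trajectories with $s_1\ne v$. This description defines $F$ for every $(x,z)$, and $|F|\le1$.

If $x$ is a test, then $u$ does not lead to the probes. A trajectory with $s_1=u$ visits neither probe, and one with $s_1=d_i$ never visits the other probe. So $F(x,\cdot)$ is additive for every test $x$.

Comparing the two compatible triples of $y=(j,\sigma,\tau,w)$ gives
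$$(-1)^{|\tau|}\Big(F\big((j,\sigma,w),\sigma\oplus\tau\big)-F\big(\kappa_{j,\tau}(w),\sigma\oplus\tau\big)\Big)\ge\delta .$$
Sum over $\tau$. The first terms cancel by additivity. Now average over $\sigma$, and set $t(x)=\frac14\sum_zF(x,z)$ for $x\in C$. The result is $\varepsilon_t(j,w)\ge4\delta$.

**Part (i).** We must now control the values of all policies, including those that change sides.

*Claim. Suppose that $\Psi(x,z,y)$ vanishes on compatible triples and is additive in $z$ whenever $x$ is a test. Then $\Psi$, viewed as a function of the policy, belongs to $\mathcal V$.*

Let $X_x$, $Y_y$ and $Z_z$ be the indicators of the choices $x$, $y$ and $z$, and let $D_i^a=[\pi(d_i)=a]$.

Since bit states lead back to the root, there is a walk $\langle x\rangle$ from $u$ that uses exactly the pairs of $x$ and ends with any one of them that we wish. Define $\langle y\rangle$ likewise. If $x$ is a configuration, there is also such a walk $\langle x,z\rangle$ that includes both probe pairs. Prefixing a walk by $(s_0,0)$ and by $(s_0,1)$ gives two histories, and adding their indicators removes the dependence on $\pi(s_0)$. Thus the walks $\langle y\rangle$, $\langle x\rangle$ and $d_i\langle x\rangle$ show that
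$$Y_y,\quad X_x,\quad X_xD_i^a\ \in\ \mathcal V. \tag{1}$$

In the table below, $c$ is the state of a conflict between $x$ and $y$. The state $e$ belongs to a conflict between $(d_i,a)$ and $y$, with $a=z_i$ in the last row. The action at $c$ or $e$ is the one that lets the walk continue as written.

| Function | Hypothesis | Walks |
|---|---|---|
| $X_xY_y$ | $c$ exists | $\langle x\rangle c\langle y\rangle$; $\ \langle y\rangle c\langle x\rangle$ |
| $D_i^aY_y$ | $e$ exists | $d_i\,e\langle y\rangle$; $\ \langle y\rangle e\,d_i$ |
| $X_xD_i^aY_y$ | $c$ and $e$ exist | $\langle y\rangle e\,d_i\langle x\rangle$; $\ d_i\,e\langle y\rangle c\langle x\rangle$; $\ d_i\langle x\rangle c\langle y\rangle e\langle y\rangle$ |
| $X_xZ_zY_y$ | $x\in C$, $c$ exists | $\langle x,z\rangle c\langle y\rangle$; $\ \langle y\rangle c\langle x,z\rangle$ |
| $X_xZ_zY_y$ | $x\in C$, $e$ exists | $\langle x,z\rangle e\langle y\rangle$; $\ \langle y\rangle e\,d_i\langle x,z\rangle$ |

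Each walk gives the listed function multiplied by the indicator of a condition on conflict states. In the third row, these conditions are $\pi(e)=0$, then $(\pi(e),\pi(c))=(1,0)$, then $(\pi(e),\pi(c))=(1,1)$. In the other rows, they are the two actions at a single state. In every row the indicators sum to 1, so every listed function is in $\mathcal V$.

Write $\Psi=\sum_{x,y}\Psi X_xY_y$. If $x$ is a configuration, the last two rows cover every incompatible triple, so the summand is in $\mathcal V$.

Now let $x$ be a test, and put $W_i=D_i^{1-z_i(y)}$. By additivity,
$$\Psi X_xY_y=(\alpha_0+\alpha_1W_1+\alpha_2W_2)X_xY_y$$
for some constants, with $\alpha_0=\Psi(x,z(y),y)$. If $x\ne x^1(y)$, the first and third rows apply. If $x=x^1(y)$, then $\alpha_0=0$, and
$$X_xW_iY_y=W_iY_y-\sum_{x'\ne x}X_{x'}W_iY_y .$$
The first term on the right is covered by the second row. The terms with $x'$ a test are covered by the third row, and those with $x'$ a configuration by the fifth. This proves the claim.

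Suppose now that $t$ has positive slacks. Define $F(x,z)=t(x)$ for configurations $x$. For tests, define
$$F\big((j,\sigma,w),\sigma\oplus\tau\big)=t(\kappa_{j,\tau}(w))+(-1)^{|\tau|}\,\varepsilon_t(j,w)/4 .$$
The alternating sum of the right side over $\tau$ is $-\varepsilon_t+\varepsilon_t=0$, so $F$ is additive on tests. Let $g(y)$ be minus the value of $F$ at the acceptable compatible triple of $y$. By (1), $F+g\in\mathcal V$.

On compatible triples, $F+g$ agrees with
$$V(\pi)=-\tfrac14\,\varepsilon_t(j,w)\,[\pi(u)=\pi(v)],\qquad\text{where }y=(j,\sigma,\tau,w).$$
The function $V$ depends only on $x$ and $y$. The claim therefore applies to $V-F-g$, and so $V\in\mathcal V$. Since $V$ is zero on $\mathrm{XOR}(u,v)$ and negative elsewhere, Lemma 1 completes the proof. $\square$

## 2.2 From Inequalities to Computation

We use a standard normal form for a polynomial-space machine on a given input. Its configurations are the elements $(q,w)$ of $Q\times\{0,1\}^n$, with $|Q|$ and $n$ polynomial. The control state $q$ includes the position $i(q)$ of the bit to be read and rewritten.

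Before each simulated step, a separate loop-free sequence of control states increments a counter on reserved bits and rejects on overflow. The counter is long enough not to overflow in a computation from the initial configuration $x_{\rm in}$. Every step now changes $q$. Moreover, the successor graph is acyclic on *all* configurations, because a cycle would pass through the start of the increment routine and return with a larger counter.

### Proof of Theorem 1.

*Membership.* A non-zero $\chi_h$ is determined by the partial policy that $h$ displays. A graph search over the at most $N(|\mathcal A|+1)^N$ pairs of a current state and a partial policy lists all of these functions.

By Lemma 1, equal-realizability asks for a linear combination of them that is $0$ on $\Pi_G$ and at most $-1$ elsewhere. For range-realizability, replace "$0$" by "at least $0$". Both are linear programs of exponential size.

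*Hardness.* Every language in EXP is decided by an alternating polynomial-space machine [5]. Put the machine in normal form, with two successors, possibly equal, for each non-halting configuration. Give each configuration a set of *moves*, which are pairs of configurations:

- an existential configuration has a move $(x',x')$ for each successor $x'$;
- a universal configuration has one move, consisting of its two successors;
- an accepting configuration has the move $(x_{\rm in},x_{\rm in})$;
- a rejecting configuration has none.

Consider the inequalities
$$2t(x)>t(x')+t(x'')\qquad\text{for every move }(x',x'')\text{ of every }x. \tag{2}$$
They form a template system of polynomial size. Use one template for each control state $q$, scanned bit $b$ and move. The maps $\kappa_{01}=\kappa_{10}$ attach $q$ and overwrite bit $i(q)$ by $b$. The maps $\kappa_{00}$ and $\kappa_{11}$ produce the two members of the move.

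Call a non-empty $T\subseteq C$ a *trap* if each of its elements has a move with both members in $T$. We show that (2) is feasible exactly when there is no trap.

If $T$ is a trap, then (2) fails at a minimizer of $t$ on $T$. If there is no trap, repeatedly remove a configuration that has no move within the remaining set. This lists $C$ as $x_1,x_2,\dots$ so that each move of $x_k$ contains some $x_l$ with $l<k$. Then $t(x_k)=-3^{-k}$ satisfies (2), because $t$ is negative and $-2\cdot3^{-k}>-3^{-l}$.

Next, a trap exists exactly when the machine accepts. If it accepts, the configurations that evaluate to true form a trap. Conversely, induction along the acyclic successor graph shows that every element of a trap evaluates to true. Following moves within the trap, we must arrive at an accepting configuration, whose move puts $x_{\rm in}$ in the trap.

Now apply Proposition 2. If the machine rejects, XOR is equal-realizable. If it accepts, XOR is not even range-realizable, since any bundle can be scaled to have $|r|\le 1$. As EXP is closed under complement, both problems are EXP-hard. $\square$

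## 2.3 The Size of the Gap

Even when a realizing bundle exists, the preference that it conveys may have to be extremely faint.

**Theorem 2.** *(i) For infinitely many $N$, there is a plain $N$-state CMP satisfying Assumption 1 in which XOR is equal-realizable, but every range-realization with $|r|\le1$ has gap at most $2^{-2^{\Omega(N)}}$. Every realizing bundle has $2^{\Omega(N)}$ reward states.*

*(ii) In every plain CMP, a SOAP that is equal- or range-realizable has a realization of the same kind with $|r|\le1$, gap at least $2^{-2^{O(N)}}$, and $2^{O(N)}$ reward states.*

### Proof of Theorem 2.

(i) Let $Q=\{0,1,\mathrm{halt},\mathrm{base}\}$ and $n=2m$. Read a word as $m$ cells, each holding a digit and a marker bit.

For $q\in\{0,1\}$, define $\mathrm{next}(q,w)$ as follows. Remove the first cell $(a,\mu)$, append the cell $(a\oplus q,\mu)$, and compute the carry $aq$. If $\mu=0$, the new control state is the carry. If $\mu=1$, it is halt when the carry is 1, and it is 1 otherwise.

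Let $x^*$ have $q=1$, all digits zero, and only the last cell marked. From $x^*$, each pass of $m$ steps increments a binary counter, so halt is reached after $m2^m$ steps.

With $o=(\mathrm{base},0^n)$, impose
$$t(x)+t(o)>2t(\mathrm{next}(x)),\qquad 2t(\mathrm{halt},w)>2t(o),$$
where $x$ ranges over the configurations with $q\in\{0,1\}$. This takes nine templates: one for each $(q,a,\mu)$ and one for halt. Proposition 2 therefore gives a CMP with $N=\Theta(m)$.

The system is feasible. Put $t=0$ on base configurations, $t=3^k$ on configurations that reach halt in exactly $k\ge0$ steps, and $t=-1$ on those that run forever.

Given a realization with $|r|\le 1$ and gap $\delta$, take $t$ from Proposition 2(ii). The quantity $t(x)-t(o)$ is at least $2\delta$ at halt, and it at least doubles with each backward step. Hence
$$2\ \ge\ t(x^*)-t(o)\ \ge\ 2^{m2^m}\cdot2\delta ,$$
so $\delta\le2^{-m2^m}$.

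Suppose that a realizing bundle has $k$ reward states, and fix its update $f$. By the Bellman equations, each $V(\pi)$ is a linear form in the $2kN$ reward entries, with rational coefficients of bit length $\mathrm{poly}(kN)$. The inequalities $V(\pi)-V(\pi')\ge1$, for $\pi$ acceptable and $\pi'$ unacceptable, are feasible.

A feasible rational system has a solution whose bit length is polynomial in the dimension and the size of its largest single inequality [11, §10.2]. Scaling such a solution to $|r|\le1$ gives a gap of at least $2^{-\mathrm{poly}(kN)}$. Thus $\mathrm{poly}(kN)\ge m2^m$, and $k=2^{\Omega(N)}$.

(ii) In a history with $\chi_h\neq0$, erase the loops between consecutive first visits to states, and stop at the last first visit. This preserves $\chi_h$ and leaves at most $N^2$ pairs. Choose a basis of $\mathcal V$ from such indicators. It has at most $2^N$ elements.

In this basis, the linear program in the proof of Theorem 1 has a vertex. Its data lie in $\{0,\pm1\}$, so by Cramer's rule the coordinates of the vertex have absolute value at most $(2^N)!$. Lemma 1 gives a bundle with at most $N^22^N+2$ states, gap at least 1, and $|r|\le(2^N)!\,(2N)^{N^2}$. Rescaling completes the proof. $\square$

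## 2.4 Environments That Admit Every Task

We return to the general question of [1]. The *behavior* of a policy is its restriction to the states that it reaches with positive probability. Values depend only on behavior. Call $E$ *universal* if every SOAP whose membership depends only on behavior is range-realizable.

**Theorem 3.** *A CMP is universal if and only if $\mathcal V$ contains every function of behavior. In that case every such SOAP is equal-realizable, and every ordering of behaviors is induced by a bundle. Deciding universality is PSPACE-complete, even for plain CMPs.*

### Proof of Theorem 3.

If $\mathcal V$ contains every function of behavior, Lemma 1 gives the stated realizations. Otherwise, some non-zero signed measure $\mu$ on behaviors annihilates $\mathcal V$. Its total mass is zero, so every value function has the same average under its positive and negative parts. The SOAP $\{\mu>0\}$ is then not range-realizable.

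*Membership.* We compare the number of behaviors with the rank of the matrix $(\chi_h(\pi))$, taken over histories of at most $N^2$ pairs. Behaviors can be counted in polynomial space. The matrix has exponential size and polynomial-time computable entries. Rank is computable in polylogarithmic space [3, 9], which here is polynomial space.

*Hardness.* Take a deterministic polynomial-space machine in normal form. Let $\mathrm{next}$ be its successor map, extended to send accepting configurations to $x_{\rm in}$. The directed graph $x\to\mathrm{next}(x)$ has a cycle exactly when the machine accepts. Since out-degrees are at most one, the same is true of its underlying undirected multigraph.

Build two menus with conflict states as in Proposition 2, but without probes. Both actions at $s_0$ lead to $u$ and $v$. The left labels are the elements of $Q$. The right labels are the pairs $(q,b)$ with $q$ non-rejecting and $b\in\{0,1\}$.

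A right selection $(q,b,w)$ with $w_{i(q)}=b$ is made compatible with exactly $(q,w)$ and $\mathrm{next}(q,w)$. These are projections of $w$ with different labels, so the earlier conflicts suffice. In addition, let action $1-b$ at right bit $i(q)$ conflict with both actions at the first bit of every left label. A right selection with $w_{i(q)}\ne b$ is then compatible with nothing.

The bipartite graph $H$ of compatible pairs $(x,y)$ is a subdivision of the multigraph above, plus isolated vertices. It remains to show that the CMP is universal exactly when $H$ is a forest.

Let $K(x)$ and $K(y)$ be the sets of conflict states to which the pairs of $x$ and $y$ lead. A behavior consists of $\pi(s_0)$, $x$, $y$, and the actions on $K(x)\cup K(y)$. Call it *separated* if it takes action 0 throughout $K(x)$ and action 1 throughout $K(y)$. The indicator of every other behavior lies in $\mathcal V$, as the following cases show.

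- Suppose that some state of $K(x)$ takes action 1 and some state of $K(y)$ takes action 0. Then the reached states other than $s_0$ are strongly connected, so one history displays the entire behavior.
- Suppose that some $c\in K(x)$ takes action 1, and so does all of $K(y)$. Take a history that covers $x$ and the states of $K(x)$ with action 0, crosses at $c$, and then covers $y$ and $K(y)$. It omits only the states of $K(x)\setminus K(y)$, other than $c$, that take action 1. Hence $\chi_h$ is the desired indicator plus the indicators of the behaviors obtained by switching a non-empty set of omitted states to 0. These behaviors fall under the same case and have fewer conflict states with action 1. Induction on that number finishes the case.
- The remaining case is symmetric.

So universality depends only on the restriction of $\mathcal V$ to separated behaviors. For each value of $\pi(s_0)$, these behaviors are in bijection with the edges of $H$. Their trajectories never change sides, and single histories display all of $x$ or all of $y$. The restriction therefore consists of exactly the functions $F(\pi(s_0),x)+g(\pi(s_0),y)$.

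On a forest, every function on edges is a sum of endpoint weights, as one sees by solving outward from a root of each tree. On a cycle of a bipartite graph, such sums have alternating sum zero. Thus the CMP is universal exactly when the machine rejects. $\square$

## 2.5 Discussion

With a visible reward-state, a task is expressible exactly when each violation shows up on a single trajectory. With a hidden one, Alice can also use cancellation between trajectories. The obstructions are then linear dependencies among trajectory distributions, much like the cancellation conditions of additive measurement [10]. For the XOR task alone, these dependencies can encode any exponential-time computation.

The extra expressivity relies on Bob being Markov. In the environments of Proposition 2, some unacceptable policies never visit both $u$ and $v$ on one trajectory. By Proposition 1, an agent who sees the reward-state can therefore outperform the acceptable policies under every equal-realizing bundle.

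Our hard instances use cycles and action-dependent transition supports, and they specify XOR by naming two states. We leave open the complexity for layered finite-horizon environments, and for SOAPs given as short explicit lists.
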